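# Short selling while learning a long-only portfolio: Minimax loss and the cost of truncated exploration

Claude

*Autonomous unpublished manuscript*

**Abstract.** We determine the statistical value of short selling during training for an agent who learns the no-shorting Merton portfolio of $m$ assets from wealth–action data. For every covariance matrix we compute the minimax deployment loss exactly. Short sales are worthless if and only if the inverse covariance matrix of the assets held at the optimum is completely positive. When all assets are held, Gaussian exploration with a nonnegative mean is nearly optimal. Truncating it to the orthant, or replacing it by any fixed log-concave long-only policy, multiplies the loss by at least a constant times $p^{-2/m}$, where $p$ is a Gaussian orthant probability. In an equicorrelated market this factor has order $m$, although the best long-only learner loses only a bounded factor. Finally, suppose that gross exposure in training is at most $L$ times net exposure. Over all markets with squared Sharpe ratio at most $\bar\kappa$, the minimax loss after training time $\tau$ is, up to universal constants, $\min\{\bar\kappa,\ m^2/\tau+(m/L)\sqrt{\bar\kappa/\tau}\}$.

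## 1 Introduction

With known market coefficients, optimal investment and consumption without short sales is well understood; see Xu and Shreve (1992) and Cvitanić and Karatzas (1992). When the coefficients are unknown, continuous-time reinforcement learning, initiated by Wang et al. (2020), trains with randomized policies. The constraint can then be imposed in two ways.

Chau et al. (2026) constrain the *support* of the policy and obtain a truncated Gaussian. Li, Wang and Zhou (2026), building on Dai et al. (2025), constrain only its *mean*, so that the agent may short in training but not in deployment; see also Zhang et al. (2026) and Wu et al. (2026). Li, Yu, Yuan and Zeng (2026), henceforth LYYZ, solve the entropy-regularized multi-asset Merton problem under the mean constraint and learn its solution from wealth–action data. They prefer this formulation for its tractability, since truncation brings in a multivariate orthant probability.

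The two formulations have the same classical target, but they collect different data. We therefore ask: *does an agent learn a long-only portfolio faster if she may short while learning, and how much shorting does she need?* To our knowledge, the works above leave this question unasked. Abou Hamad et al. (2026) study empirically a different effect of training constraints, on the gradients of a covariance network that sees all returns.

We answer the question in the market of LYYZ. As in their algorithm, the agent uses only her own actions and wealth. This matters, because a price taker who uses all prices gains no information from exploration (Huang et al., 2024).

Our first step treats training as an experimental design. The tools are classical: the van Trees inequality (Gill and Levit, 1995) and the design theory of Kiefer and Wolfowitz (1960). The sign restriction resembles that of spring-balance weighing (Jacroux and Notz, 1983). Here it leads to an exact formula over all adaptive learners, and to an algebraic test for whether shorting helps.

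The second step concerns the policies that entropy regularization produces. Using the solution of Bourgain's slicing problem by Klartag and Lehec (2025), we show that an orthant probability bounds the information of every log-concave long-only policy. The normalizing constant that makes truncation inconvenient thus also measures its statistical cost.

The last step lets the covariance matrix vary. The closest results are in zeroth-order optimization of quadratics in dimension $d$ with $n$ queries. Shamir (2013) obtains the rate $d^2/n$ when the minimizer is well inside the domain or queries may leave it, with constants depending on the margin and the curvature. Jamieson et al. (2012) prove a lower bound $\sqrt{d/n}$ on a shrinking domain, and Yu et al. (2023) find the sharp Hessian-dependent constant on a ball. So the idea that infeasible queries permit fast rates is not new. For portfolio learning we find the whole trade-off between the two rates, with sharp dimension dependence and no curvature assumption.

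Our results are the following.

1. We compute the minimax loss for every covariance matrix, set of held assets, leverage cap and training time, and characterize when shorting has no value (Theorems 3.1 and 3.2).
2. We prove that truncated Gaussian and log-concave exploration can be worse by a factor of order $m$ than both mean-constrained Gaussian exploration and the best long-only exploration (Theorem 4.3 and Proposition 4.4).
3. We determine the minimax rate over all markets under any leverage cap (Theorem 5.1). Forbidding short sales in training raises the time needed for accuracy $\varepsilon$ from order $\varepsilon^{-1}$ to order $\varepsilon^{-2}$.

Section 2 sets up the learning problem, and Sections 3–5 carry out the three steps. Section 6 evaluates the formulas in examples. Auxiliary results and all proofs are in the appendices.

## 2 Market Model

There are a risk-free asset with rate $r$ and $m\ge2$ risky assets with constant excess returns $e\in\mathbb R^m$ and nonsingular volatility matrix $\sigma$. Under wealth fractions $A_t$ and relative consumption $C_t$,

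$$dX_t=X_t[r+e^\top A_t-C_t]\,dt+X_tA_t^\top\sigma\,dW_t,$$

where $W$ is an $m$-dimensional Brownian motion. Put $\Sigma=\sigma\sigma^\top$, $\rho=\sigma^{-1}e$ and $\|u\|_\Sigma=|\sigma^\top u|$, where $|\cdot|$ is the Euclidean norm. We write $[m]=\{1,\dots,m\}$, $\mathbf 1$ for the all-ones vector, and $\preceq$ for the semidefinite order. Unsubscripted $c$ and $C$ are positive universal constants that may change from line to line.

Let

$$G_e(u):=e^\top u-\tfrac12\|u\|_\Sigma^2,\qquad \widehat\mu=\widehat\mu(e):=\arg\max_{u\in\mathbb R^m_+}G_e(u),\qquad \kappa:=\|\widehat\mu\|_\Sigma^2 .$$

The optimality conditions are $\ell:=\Sigma\widehat\mu-e\ge0$ and $\ell^\top\widehat\mu=0$. Hence $\kappa=e^\top\widehat\mu\le|\rho|^2$, and $\kappa$ is the squared Sharpe ratio of $\widehat\mu$. The *deployment loss* of $u\in\mathbb R^m_+$ is

$$\mathcal L_e(u):=G_e(\widehat\mu)-G_e(u)=\tfrac12\|u-\widehat\mu\|_\Sigma^2+\ell^\top u. \tag{2.1}$$

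In the logarithmic portfolio–consumption problem with horizon $T$, deploying $u$ instead of $\widehat\mu$ costs exactly $(T+T^2/2)\mathcal L_e(u)$. Under relative risk aversion $\gamma$, deploying $u/\gamma$ lowers the certainty-equivalent rate of return by $\mathcal L_e(u)/\gamma$.

We concatenate the training episodes into a grid $0=t_0<\dots<t_n=\tau$, with steps $\Delta_i=t_{i+1}-t_i$ and mesh $\Delta$. For $u\ne0$ let $w(u):=\sigma^\top u/\|u\|_\Sigma$, a unit vector. Holding $(A_i,C_i)$ on $[t_i,t_{i+1})$ reveals, with $w_i=w(A_i)$,

$$Y_i:=\frac{\log(X_{t_{i+1}}/X_{t_i})-(r-C_i-\frac12\|A_i\|_\Sigma^2)\Delta_i}{\|A_i\|_\Sigma}=w_i^\top\rho\,\Delta_i+w_i^\top(W_{t_{i+1}}-W_{t_i}). \tag{2.2}$$

**Definition 2.1.** A *learner* with training time $\tau$ consists of a deterministic grid, policies $\pi_i$, and a deployment rule. The policy $\pi_i$ is a Borel kernel that draws $A_i\neq0$ given the data $\mathcal D_i=(A_j,Y_j)_{j<i}$. The deployment rule draws $\widetilde u\in\mathbb R_+^m$ given $\mathcal D_n$. A learner may depend on $r$ and $\sigma$, but not on $e$. It is an *$L$-learner* if all its actions lie in $\mathcal C_L$, where

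$$\mathcal C_L:=\{u:\|u\|_1\le L\,\mathbf 1^\top u\}\quad(1\le L<\infty),\qquad \mathcal C_\infty:=\mathbb R^m .$$

For $\mathcal E\subset\mathbb R^m$, the minimax loss is

$$R_{L,\tau}(\mathcal E):=\inf_{L\text{-learners}}\ \sup_{e\in\mathcal E}\mathbb E_e\mathcal L_e(\widetilde u).$$

The case $L=1$ is the support constraint, and a 130/30 mandate has $L=1.6$. The mean constraint is equivalent to $L=\infty$: multiplying each action by an independent fair sign makes its conditional mean zero and only changes the sign of $Y_i$.

**Remark 2.2.** The path of log wealth between grid points adds a Brownian bridge whose law does not depend on $e$, so it does not help to learn $e$. Its quadratic variation reveals $A_i^\top\Sigma A_i$. Thus $m(m+1)/2$ long-only portfolios identify $\Sigma$ in arbitrarily short time, and holding cash identifies $r$. This is why we treat them as known. If only grid values are recorded, our lower bounds still hold, but the upper bounds would need a covariance estimation step, which we do not study.

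The *information matrix* of a policy is

$$M(\pi):=\int w(u)w(u)^\top\pi(du).$$

For policies on $\mathcal C_L$ it ranges over

$$\mathcal M_L:=\operatorname{conv}\{w(u)w(u)^\top:u\in\mathcal C_L\setminus\{0\}\}.$$

This is a compact convex set of matrices of trace one, and it contains a positive definite matrix.

All our upper bounds deploy the solution of a fitted quadratic program. The next estimate controls its loss.

**Proposition 2.3.** Let $F\subset\mathbb R_+^m$ be closed and convex with $\widehat\mu(e)\in F$. Given $\widetilde e=\sigma\widetilde\rho$, let $\widetilde u$ maximize $G_{\widetilde e}$ over $F$, and put $\delta=\widetilde u-\widehat\mu(e)$. Then

$$\mathcal L_e(\widetilde u)\le(\widetilde\rho-\rho)^\top\sigma^\top\delta-\tfrac12\|\delta\|_\Sigma^2\le\tfrac12|\widetilde\rho-\rho|^2. \tag{2.3}$$

*Proof.* See Appendix B. ∎

## 3 Minimax Loss for a Given Covariance Matrix

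In this section $\Sigma$ is fixed. For a nonempty set $S\subset[m]$ of size $k$, let

$$\mathcal E_S:=\{e:\ \widehat\mu_i>0\text{ for }i\in S,\ \ \ell_i>0\text{ for }i\notin S\}.$$

These are the markets in which exactly the assets in $S$ are held, with strict complementarity. The linear map $(\widehat\mu_S,\ell_{S^c})\mapsto\Sigma\widehat\mu-\ell$ is invertible, so $\mathcal E_S$ is a nonempty open cone. Almost every $e$ with $\widehat\mu(e)\ne0$ lies in one of these cones.

Let $H_S$ be the matrix $(\Sigma_{SS})^{-1}$, extended by zeros to size $m\times m$. Then $P_S:=\sigma^\top H_S\sigma$ is an orthogonal projection of rank $k$, and

$$\sigma^\top\widehat\mu(e)=P_S\rho,\qquad e\in\mathcal E_S. \tag{3.1}$$

Define

$$\Phi_L(S):=\inf\{\operatorname{tr}(P_SM^{-1}):M\in\mathcal M_L,\ M\succ0\}.$$

**Theorem 3.1.** Let $L\in[1,\infty]$.

(i) *Exact loss.* For every $\tau>0$,

$$R_{L,\tau}(\mathcal E_S)=\frac{\Phi_L(S)}{2\tau},\qquad R_{L,\tau}(\mathbb R^m)=\frac{\Phi_L([m])}{2\tau}.$$

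(ii) *Localization.* For every nonempty open $O\subset\mathcal E_S$, we have $2\tau R_{L,\tau}(O)\to\Phi_L(S)$ as $\tau\to\infty$.

(iii) *Adaptation.* For every $\varepsilon>0$ there is one family of $L$-learners, indexed by $\tau$, such that for every $S$ and every compact $\mathcal E\subset\mathcal E_S$,

$$\limsup_{\tau\to\infty}\ 2\tau\sup_{e\in\mathcal E}\mathbb E_e\mathcal L_e(\widetilde u)\le(1+\varepsilon)\Phi_L(S).$$

*Proof.* See Appendix C. ∎

Forbidding short sales therefore multiplies the required training time by $\Phi_1(S)/\Phi_\infty(S)$. We next evaluate this ratio. A matrix is *completely positive* if it is a finite sum of matrices $uu^\top$ with $u\ge0$.

**Theorem 3.2.** For every $S$ of size $k\ge1$, the following hold.

(i) $\Phi_\infty(S)=k^2$.

(ii) $\Phi_1(S)=k^2$ if and only if $(\Sigma_{SS})^{-1}$ is completely positive.

(iii) Holding one asset at a time gives

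$$\Phi_1(S)\le\Big(\sum_{i\in S}\sqrt{\Sigma_{ii}(H_S)_{ii}}\Big)^2 .$$

Equality holds if $\Sigma$ has nonnegative entries and $H_S$ has nonpositive off-diagonal entries.

*Proof.* See Appendix C. ∎

**Remark 3.3.** Completely positive matrices have nonnegative entries. Hence shorting has strictly positive value as soon as two held assets have positive partial correlation given the other held assets. For $k\le4$ this condition is also necessary, because nonnegative semidefinite matrices of that size are completely positive (Berman and Shaked-Monderer, 2003). By the Sherman–Morrison formula, equality holds in (iii) for every one-factor model with nonnegative loadings.

## 4 Gaussian and Truncated Gaussian Policies

We now turn from optimal learners to entropy-regularized ones. For $\beta\ge0$, let

$$\mathcal G_\beta:=\{\mathcal N(a,\lambda\Sigma^{-1}):\lambda>0,\ \|a\|_\Sigma^2\le\beta\lambda\},$$

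and let $\mathcal T_\beta$ consist of the same laws conditioned on $\mathbb R_+^m$.

At temperature $\lambda$, the optimal logarithmic policy of LYYZ is $\mathcal N(\widehat\mu,\lambda\Sigma^{-1}/(1+T-t))$. Under the support constraint, the corresponding Gibbs density is proportional to $\exp\{(1+T-t)G_e(u)/\lambda\}$ on $\mathbb R^m_+$. These policies belong to $\mathcal G_\beta$ and $\mathcal T_\beta$, respectively, with $\beta=(1+T)|\rho|^2/\lambda$. Below, centers and temperatures may change with the data in any way within these classes.

### 4.1 The mean constraint

**Proposition 4.1.** Suppose that the policies of a learner satisfy $\operatorname{tr}M(\pi_i)^{-1}\le\Psi$ for a constant $\Psi$. Deploy $\widetilde u=\widehat\mu(\sigma\widetilde\rho)$, where $\widetilde\rho=\tau^{-1}\sum_iM(\pi_i)^{-1}w_iY_i$. Then

$$\mathbb E_e\mathcal L_e(\widetilde u)\le\frac{\Psi}{2\tau}\,(1+|\rho|^2\Delta).$$

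If all policies lie in $\mathcal G_\beta$, one may take $\Psi=m(m+\beta)$.

*Proof.* See Appendix D. ∎

On a fine grid, Gaussian sampling is thus within a factor $1+\beta/m$ of the minimax value $m^2/(2\tau)$.

### 4.2 The support constraint

A law is *log-concave* if it has a log-concave density on some affine subspace. An *$N$-mixture* is a convex combination of $N$ log-concave laws on $\mathbb R_+^m\setminus\{0\}$. Every truncated Gaussian is a $1$-mixture, whatever its center and covariance. Put

$$p:=\mathcal N(0,\Sigma^{-1})(\mathbb R^m_+),$$

and let $\pi^\circ$ be $\mathcal N(0,\Sigma^{-1})$ conditioned on $\mathbb R^m_+$. For comparison with the next result, the optimal unconstrained design has $mM=I$.

**Theorem 4.2.** For every $\Sigma$, the following hold.

(i) Every $N$-mixture $\pi$ satisfies $\det(mM(\pi))^{1/m}\le CNp^{2/m}$.

(ii) $\det(mM(\pi^\circ))^{1/m}\ge p^{2/m}$.

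(iii) Every $\pi\in\mathcal T_\beta$ satisfies $M(\pi)\preceq C(1+\beta)^2M(\pi^\circ)$.

*Proof.* See Appendix D. ∎

By (ii), the bound (i) for $N=1$ is sharp up to a constant in every market. No deployment rule can make up for the missing information.

**Theorem 4.3.** Consider a family of learners indexed by $\tau$, and assume one of the following:

- all policies lie in $\mathcal T_\beta$, and $\Gamma:=(1+\beta)^2$;
- all policies equal one fixed $N$-mixture, and $\Gamma:=N$.

Then, for every nonempty open $O\subset\mathcal E_{[m]}$,

$$\liminf_{\tau\to\infty}\ \tau\sup_{e\in O}\mathbb E_e\mathcal L_e(\widetilde u)\ge\frac{c}{\Gamma}\,m^2p^{-2/m}. \tag{4.1}$$

If all pairwise correlations are at least $\vartheta>0$, then $p^{-2/m}\ge4\vartheta m/9$.

*Proof.* See Appendix D. ∎

Some dependence on $\Gamma$ is necessary, since freely centered policies of vanishing variance can imitate any long-only design. The next result shows that the order $m^3/N$ obtained from (4.1) is exact.

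**Proposition 4.4.** Let $\Sigma=(1-\vartheta)I+\vartheta\mathbf 1\mathbf 1^\top$ with $0<\vartheta<1$, and put $\Lambda=1+(m-1)\vartheta$.

(i) $\displaystyle\Phi_1([m])=m^2\,\frac{\Lambda-\vartheta}{(1-\vartheta)\Lambda}\le\frac{m^2}{1-\vartheta}$.

(ii) For $1\le N\le m$, some $N$-mixture satisfies $\displaystyle\operatorname{tr}M(\pi)^{-1}\le\frac{6m^3}{(1-\vartheta)N}$.

(iii) $\displaystyle\operatorname{tr}M(\pi^\circ)^{-1}\ge\frac{(m-1)^2\Lambda}{1-\vartheta}$.

*Proof.* See Appendix D. ∎

**Remark 4.5.** For fixed $\vartheta$, the ban on short sales itself costs only a bounded factor. The factor of order $m$ comes from combining the ban with log-concave sampling. A fixed long-only policy needs order $m$ log-concave components to remove it.

## 5 Uniform Rates under a Leverage Cap

The constant $\Phi_1$ is unbounded as assets become close substitutes. To obtain a guarantee valid in all markets, we bound only the Sharpe ratio and set

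$$\mathfrak R_L(m,\bar\kappa,\tau):=\sup_{\Sigma\succ0}R_{L,\tau}(\{e:\kappa\le\bar\kappa\}).$$

**Theorem 5.1.** For all $m\ge2$, $\bar\kappa>0$, $\tau>0$ and $L\in[1,\infty]$,

$$c\min\Big\{\bar\kappa,\ \frac{m^2}{\tau}+\frac mL\sqrt{\frac{\bar\kappa}{\tau}}\Big\}\le\mathfrak R_L(m,\bar\kappa,\tau)\le\frac92\min\Big\{\bar\kappa,\ \frac{m^2}{\tau}+\frac mL\sqrt{\frac{\bar\kappa}{\tau}}\Big\}.$$

The lower bound holds even on the smaller class of markets with $|\rho|^2\le\bar\kappa$.

*Proof.* See Appendix E. ∎

**Remark 5.2.** For $\varepsilon$ below a universal constant, the training time needed to guarantee expected loss $\varepsilon\bar\kappa$ has order

$$\frac{m^2}{\bar\kappa}\Big(\frac1\varepsilon+\frac1{L^2\varepsilon^2}\Big).$$

The full benefit of the mean constraint therefore requires leverage of order $\varepsilon^{-1/2}$, whatever the dimension. A fixed allowance such as 130/30 has the same worst-case rate as no shorting at all.

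## 6 Numerical Illustrations

The numbers below are evaluations of the formulas above.

**Two assets.** The interior market in the experiments of LYYZ has $k=2$ and correlation $0.1$. Theorem 3.2 gives $\Phi_1/\Phi_\infty=1/0.99$. Their boundary market has $k=1$, so $\Phi_1=\Phi_\infty=1$. For an optimal learner, shorting saves one percent of the training time in the first market and nothing in the second.

**Many assets.** Take common correlation $0.3$ and suppose that all assets are held. The table gives the asymptotic training time relative to optimal learning with short sales, using Proposition 4.4 and Lemma A.1.

| $m$ | Centered Gaussian, fine grid | Best long-only learner | Centered truncated Gaussian |
|---|---|---|---|
| 10 | 1 | 1.31 | at least 4.2 |
| 100 | 1 | 1.41 | at least 42 |
| 500 | 1 | 1.43 | at least 214 |

## References

C. Abou Hamad, D. Delacour, T. Gourgues-Nassans, C. Handouka, L. Pena, and C. Bongiorno. Does end-to-end portfolio optimization always need constrained decision-focused learning? arXiv:2612.02021, 2026.

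A. Berman and N. Shaked-Monderer. *Completely Positive Matrices*. World Scientific, 2003.

H. J. Brascamp and E. H. Lieb. On extensions of the Brunn–Minkowski and Prékopa–Leindler theorems, including inequalities for log concave functions, and with an application to the diffusion equation. *J. Funct. Anal.*, 22:366–389, 1976.

S. Brazitikos, A. Giannopoulos, P. Valettas, and B.-H. Vritsiou. *Geometry of Isotropic Convex Bodies*. AMS, 2014.

H. Chau, D. Nguyen, and T. Nguyen. Continuous-time optimal investment with portfolio constraints: A reinforcement learning approach. *European J. Oper. Res.*, 328:1068–1092, 2026.

J. Cvitanić and I. Karatzas. Convex duality in constrained portfolio optimization. *Ann. Appl. Probab.*, 2:767–818, 1992.

M. Dai, Y. Dong, Y. Jia, and X. Y. Zhou. Data-driven Merton's strategies via policy randomization. arXiv:2312.11797, 2025.

R. D. Gill and B. Y. Levit. Applications of the van Trees inequality: a Bayesian Cramér–Rao bound. *Bernoulli*, 1:59–79, 1995.

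Y. Huang, Y. Jia, and X. Y. Zhou. Mean–variance portfolio selection by continuous-time reinforcement learning: Algorithms, regret analysis, and empirical study. arXiv:2412.16175, 2024.

M. Jacroux and W. Notz. On the optimality of spring balance weighing designs. *Ann. Statist.*, 11:970–978, 1983.

K. Jamieson, R. Nowak, and B. Recht. Query complexity of derivative-free optimization. *NeurIPS*, 2012.

S. Karlin, F. Proschan, and R. E. Barlow. Moment inequalities of Pólya frequency functions. *Pacific J. Math.*, 11:1023–1033, 1961.

B. S. Kashin. Diameters of some finite-dimensional sets and classes of smooth functions. *Izv. Akad. Nauk SSSR Ser. Mat.*, 41:334–351, 1977.

J. Kiefer and J. Wolfowitz. The equivalence of two extremum problems. *Canad. J. Math.*, 12:363–366, 1960.

B. Klartag and J. Lehec. Affirmative resolution of Bourgain's slicing problem using Guan's bound. *Geom. Funct. Anal.*, 2025. arXiv:2412.15044.

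R. Latała. On the equivalence between geometric and arithmetic means for log-concave measures. In *Convex Geometric Analysis*, MSRI Publ. 34, 123–127, 1999.

X. Li, Y. Wang, and X. Y. Zhou. Dynamic mean–variance portfolio selection with no-shorting constraints and unknown investment opportunity sets. arXiv:2607.16625, 2026.

X. Li, X. Yu, F. Yuan, and Y. Zeng. Optimal portfolio and consumption under no-shorting constraints: The exploratory formulation and reinforcement learning. arXiv:2611.00700, 2026.

O. Shamir. On the complexity of bandit and derivative-free stochastic convex optimization. *COLT*, 2013.

J. D. Vaaler. A geometric inequality with applications to linear forms. *Pacific J. Math.*, 83:543–553, 1979.

H. Wang, T. Zariphopoulou, and X. Y. Zhou. Reinforcement learning in continuous time and space: A stochastic control approach. *J. Mach. Learn. Res.*, 21(198):1–34, 2020.

W. Wu, Q. Pan, X. Li, and P. Wu. Reinforcement learning for constrained stochastic linear–quadratic control in continuous time. arXiv:2610.34995, 2026.

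G.-L. Xu and S. E. Shreve. A duality method for optimal consumption and investment under short-selling prohibition. II. Constant market coefficients. *Ann. Appl. Probab.*, 2:314–328, 1992.

Q. Yu, Y. Wang, B. Huang, Q. Lei, and J. D. Lee. Sample complexity for quadratic bandits: Hessian dependent bounds and optimal algorithms. *NeurIPS*, 2023.

M. Zhang, X. Li, and X. Zhang. Continuous-time mean-variance portfolio selection reinforcement learning problems for a Markov regime-switching system with no-shorting constraints. arXiv:2610.32301, 2026.

## Appendix A. Information bounds and geometric inequalities

Part (ii) of the following lemma is the van Trees inequality for our experiment.

**Lemma A.1.** (i) For every positive definite $M\in\mathcal M_L$, deterministic actions in $\mathcal C_L$ over time $\tau$ yield an estimator $\widetilde\rho\sim\mathcal N(\rho,(\tau M)^{-1})$.

(ii) Let $P$ be an orthogonal projection with $\sigma^\top\widehat\mu(\sigma\rho)=P\rho$ on a cube $\mathcal Q=\rho^0+[-h,h]^m$. Give $\rho$ the density $q(\rho)\propto\prod_j(h^2-(\rho_j-\rho^0_j)^2)^2$ on $\mathcal Q$, and let $\mathbb E$ average over both $\rho$ and the data. Every learner satisfies

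$$2\tau\,\mathbb E\mathcal L_e(\widetilde u)\ge\operatorname{tr}\Big[P\Big(\bar M+\frac{10}{h^2\tau}I\Big)^{-1}\Big],\qquad \bar M:=\frac1\tau\sum_i\Delta_i\,\mathbb EM(\pi_i). \tag{A.1}$$

For an $L$-learner, $\bar M\in\mathcal M_L$.

*Proof.* (i) Write $M=\sum_j\alpha_jw(u_j)w(u_j)^\top$ as a finite convex combination with $u_j\in\mathcal C_L$. Hold $u_j$ for time $\alpha_j\tau$, and set $\widetilde\rho=(\tau M)^{-1}\sum_jw(u_j)Y_j$. The claim follows from (2.2).

(ii) By (2.2), the law of $(\mathcal D_n,\widetilde u)$ has density

$$f_\rho=\exp\sum_i\big(w_i^\top\rho\,Y_i-\tfrac12(w_i^\top\rho)^2\Delta_i\big) \tag{A.2}$$

with respect to its law at $\rho=0$. Put

$$Z:=\nabla_\rho\log(qf_\rho)=\nabla\log q+\sum_iw_i(Y_i-w_i^\top\rho\,\Delta_i).$$

Given $\rho$, the summands are martingale differences. Each factor of $q$ has Fisher information $10/h^2$. Hence $J:=\mathbb EZZ^\top=\tau\bar M+10h^{-2}I$.

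Let $v$ be the nearest point to $\sigma^\top\widetilde u$ in the compact convex set $P\mathcal Q$. By (2.1), $2\mathcal L_e(\widetilde u)\ge|v-P\rho|^2$. Since $v$ is bounded and $q$ vanishes on $\partial\mathcal Q$, integration by parts in $\rho$ gives $\mathbb E[(v-P\rho)Z^\top]=P$. Therefore

$$0\le\mathbb E|v-P\rho-PJ^{-1}Z|^2=\mathbb E|v-P\rho|^2-\operatorname{tr}(PJ^{-1}),$$

which proves (A.1). The last claim holds because $\mathcal M_L$ is compact and convex. ∎

We also use several published facts. Log-concavity is preserved by affine maps, independent sums, and conditioning on convex sets of positive probability. For this, (F3), and Urysohn's inequality in (F7), see Brazitikos et al. (2014). Let $Z$ be a log-concave random vector in $\mathbb R^m$. If $Z$ has a density, let $\mathsf N(Z)$ be its entropy power, that is, the number $s$ for which $\mathcal N(0,sI)$ has the same differential entropy as $Z$.

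- **(F1)** If $Z$ has a density, then $\mathsf N(Z)\le\det\operatorname{Cov}(Z)^{1/m}\le C\,\mathsf N(Z)$. The second inequality is the slicing theorem (Klartag and Lehec, 2025, equation (6) of the arXiv version).
- **(F2)** If $\mathbb E|Z|>0$, then $\mathbb P(|Z|\le t\,\mathbb E|Z|)\le Ct$ for $0<t\le1$ (Latała, 1999).
- **(F3)** For every seminorm $\varphi$ and $q\ge1$, we have $\|\varphi(Z)\|_{L^q}\le Cq\,\mathbb E\varphi(Z)$ (Borell's lemma).
- **(F4)** The law $\mathcal N(b,I)$ conditioned on a convex set with nonempty interior has covariance $\preceq I$ (Brascamp and Lieb, 1976).
- **(F5)** The variance of a nonnegative log-concave variable is at most its squared mean (Karlin et al., 1961).
- **(F6)** There is a universal $K\ge2$ such that every $\mathbb R^m$ has a subspace of dimension at least $m/2$ on which $\sqrt m\,|v|\le K\|v\|_1$ (Kashin, 1977).
- **(F7)** The intersection of $[-1,1]^m$ with a $d$-dimensional linear subspace has volume at least $2^d$ (Vaaler, 1979). For a convex body $D\subset\mathbb R^d$, the support function $h_D(z)=\max_{v\in D}z^\top v$ has mean at least $(\operatorname{vol}D/\operatorname{vol}B^d)^{1/d}$ over the unit sphere (Urysohn's inequality).

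Here $B^d$ is the unit ball, and $4/d\le(\operatorname{vol}B^d)^{2/d}\le18/d$.

## Appendix B. Proofs of results in Section 2

*Proof of Proposition 2.3.* First-order optimality of $\widetilde u$ on $F$ gives $G_{\widetilde e}(\widetilde u)-G_{\widetilde e}(\widehat\mu)\ge\frac12\|\delta\|_\Sigma^2$. By the definition of $G$,

$$\mathcal L_e(\widetilde u)+G_{\widetilde e}(\widetilde u)-G_{\widetilde e}(\widehat\mu)=(\widetilde e-e)^\top\delta.$$

This proves the first inequality. The second follows by maximizing over $\sigma^\top\delta$. ∎

## Appendix C. Proofs of results in Section 3

Fix $M_0\in\mathcal M_L$ and $b>0$ with $M_0\succeq bI$. Write $P=P_S$ and $H=H_S$.

*Proof of Theorem 3.1.*

*Lower bounds in (i) and (ii).* For $M\in\mathcal M_L$ and $s>0$,

$$M+sI\preceq M+(s/b)M_0=(1+s/b)M'$$

with $M'\in\mathcal M_L$ positive definite. Thus, if $\mathcal Q$ is a cube of half-side $h$ with $\sigma\mathcal Q\subset\mathcal E_S$, then (3.1) and (A.1) give

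$$2\tau R_{L,\tau}(\sigma\mathcal Q)\ge\frac{\Phi_L(S)}{1+10/(bh^2\tau)}.$$

An open cone contains arbitrarily large cubes, so letting $h\to\infty$ gives the lower bounds in (i). For (ii), fix a cube with $\sigma\mathcal Q\subset O$ and let $\tau\to\infty$.

*Upper bounds in (i) and (ii).* Use the estimator of Lemma A.1(i), and apply Proposition 2.3 with $F=\{u\ge0:u_{S^c}=0\}$. For $e\in\mathcal E_S$, the vector $\delta$ is supported on $S$, so $P\sigma^\top\delta=\sigma^\top\delta$. The first inequality in (2.3) then gives $\mathcal L_e(\widetilde u)\le\frac12|P(\widetilde\rho-\rho)|^2$. The right side has mean $\operatorname{tr}(PM^{-1})/(2\tau)$. Now take the infimum over $M$. When $S=[m]$, the argument applies to every $e\in\mathbb R^m$.

*(iii).* Fix $s\in(0,1)$. For each nonempty $S$, choose a positive definite $M_S\in\mathcal M_L$ with $\operatorname{tr}(P_SM_S^{-1})\le(1+s)\Phi_L(S)$, and put $M_\emptyset=M_0$. Run the design $M_0$ for time $s\tau$ to obtain an estimate $\rho'$, and let $S'$ be the support of $\widehat\mu(\sigma\rho')$. Run $M_{S'}$ for the remaining time to obtain $\widetilde\rho$, and deploy $\widehat\mu(\sigma\widetilde\rho)$.

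Let $e\in\mathcal E$. If $\sigma\rho'$ and $\sigma\widetilde\rho$ both lie in $\mathcal E_S$, then $S'=S$, and the loss is $\frac12|P(\widetilde\rho-\rho)|^2$ by (2.1) and (3.1). This event contributes at most $(1+s)\Phi_L(S)/(2(1-s)\tau)$.

Its complement has probability tending to zero uniformly on $\mathcal E$, because $\mathcal E$ has positive distance from $\partial\mathcal E_S$. By (2.3), the loss has $L^2$ norm $O(1/\tau)$ uniformly in $e$. By Cauchy–Schwarz, the complement contributes $o(1/\tau)$. It remains to choose $s$ small. ∎

*Proof of Theorem 3.2.*

*(i) and (ii).* If $M\succ0$ has trace one, then $M\preceq I$, and

$$\operatorname{tr}(PM^{-1})-k^2=\|M^{-1/2}(P-kM)\|_F^2\ge\|P-kM\|_F^2 .$$

Hence $\Phi_L(S)\ge k^2$. Since $\mathcal M_L$ is closed, equality implies $P/k\in\mathcal M_L$.

Conversely, suppose that $P/k\in\mathcal M_L$, and let $M=(1-s)P/k+sM_0$ with $0<s<1$. The matrix $M^{-1/2}PM^{-1/2}$ has rank $k$ and eigenvalues at most $k/(1-s)$, so $\operatorname{tr}(PM^{-1})\le k^2/(1-s)$. We conclude that

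$$\Phi_L(S)=k^2\iff P/k\in\mathcal M_L.$$

The set $\mathcal M_\infty$ contains every positive semidefinite matrix of trace one, which proves (i). By definition,

$$\mathcal M_1=\{\sigma^\top Q\sigma:\ Q\text{ completely positive},\ \operatorname{tr}(\Sigma Q)=1\}.$$

Since $P/k=\sigma^\top(H/k)\sigma$ and $\operatorname{tr}(\Sigma H)=k$, part (ii) follows.

*(iii).* If $M=\sigma^\top Q\sigma$, then $\operatorname{tr}(PM^{-1})=\operatorname{tr}(HQ^{-1})$. Holding asset $i$ alone for a fraction $\alpha_i>0$ of the time gives $Q=\operatorname{diag}(\alpha_i/\Sigma_{ii})$ and the value $\sum_{i\in S}\Sigma_{ii}H_{ii}/\alpha_i$. Its infimum over $\alpha$ is the stated bound.

For the reverse inequality, let $D$ be diagonal with $D_{ii}=(\Sigma_{ii}/H_{ii})^{1/2}$ on $S$ and zero elsewhere. The sign assumptions give $DHD\le\Sigma$ entrywise. Every feasible $Q$ has nonnegative entries, so $\operatorname{tr}(DHDQ)\le\operatorname{tr}(\Sigma Q)=1$. Cauchy–Schwarz, applied to $Q^{-1/2}H^{1/2}$ and $Q^{1/2}DH^{1/2}$, yields

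$$\Big(\sum_{i\in S}\sqrt{\Sigma_{ii}H_{ii}}\Big)^2=(\operatorname{tr}HD)^2\le\operatorname{tr}(HQ^{-1})\operatorname{tr}(DHDQ)\le\operatorname{tr}(HQ^{-1}).\qquad∎$$

## Appendix D. Proofs of results in Section 4

We use the coordinates $v=\sigma^\top u$, in which $M(\pi)=\mathbb E[vv^\top/|v|^2]$. Rescaling $v$ does not change this matrix. The orthant becomes the closed convex cone $\mathcal K=\sigma^\top\mathbb R^m_+$, whose standard Gaussian measure is $p$.

*Proof of Proposition 4.1.* Given $\mathcal D_i$, the vector $M(\pi_i)^{-1}w_iY_i$ has mean $\rho\Delta_i$. Its conditional second moment is at most

$$(\Delta_i+|\rho|^2\Delta_i^2)\,\mathbb E\big[|M(\pi_i)^{-1}w_i|^2\,\big|\,\mathcal D_i\big]=(\Delta_i+|\rho|^2\Delta_i^2)\operatorname{tr}M(\pi_i)^{-1}.$$

Orthogonality of martingale differences gives $\mathbb E_e|\widetilde\rho-\rho|^2\le\Psi(1+|\rho|^2\Delta)/\tau$. Now apply (2.3).

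For $\pi\in\mathcal G_\beta$, we may rescale so that $v\sim\mathcal N(b,I)$ with $|b|^2\le\beta$. Completing the square gives, for $s>0$,

$$\mathbb E[vv^\top\exp(-s|v|^2)]=(1+2s)^{-m/2}\exp\Big(-\frac{s|b|^2}{1+2s}\Big)\Big[\frac{I}{1+2s}+\frac{bb^\top}{(1+2s)^2}\Big].$$

Since $2s/(1+2s)\le\log(1+2s)$, this matrix is at least $(1+2s)^{-1-(m+\beta)/2}I$. Integrating over $s>0$ gives $M(\pi)\succeq I/(m+\beta)$. ∎

*Proof of Theorem 4.2.* The law $\mathcal N(0,sI)$ conditioned on $\mathcal K$ has second moment $ms$ and entropy power $p^{2/m}s$. Nonnegativity of relative entropy shows that it maximizes entropy among densities on $\mathcal K$ with this second moment. Hence every random vector $Z$ with a density on $\mathcal K$ satisfies $\mathsf N(Z)\le p^{2/m}\mathbb E|Z|^2/m$. If $Z$ is also log-concave, (F1) gives

$$\det\operatorname{Cov}(Z)^{1/m}\le Cp^{2/m}\,\mathbb E|Z|^2/m. \tag{D.1}$$

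A log-concave $Z$ without a density has singular covariance, so (D.1) holds for it too.

*(i).* We dominate $M(\pi)$ by covariances of log-concave vectors in $\mathcal K$. Consider first one mixture component, scaled so that $\mathbb E|v|=1$. By (F2), $q_j:=\mathbb P(|v|\le2^{-j})\le C2^{-j}$ for $j\ge0$. When $q_j>0$, let $v_j$ have the law of $2^jv$ given $|v|\le2^{-j}$. Splitting into the events $\{|v|>1\}$ and $\{2^{-j-1}<|v|\le2^{-j}\}$ gives

$$\mathbb E\frac{vv^\top}{|v|^2}\preceq\mathbb Evv^\top+\sum_{j\ge0}4q_j\,\mathbb Ev_jv_j^\top .$$

The vectors $v$ and $v_j$ are log-concave and lie in $\mathcal K$. Moreover $|v_j|\le1$, $\mathbb E|v|^2\le C$ by (F3), and $\sum_j\sqrt{q_j}\le C$.

The square roots of the $N$ mixture weights sum to at most $\sqrt N$. Collecting the terms from all components, we obtain independent log-concave vectors $z_l\in\mathcal K$ and numbers $\alpha_l\ge0$ with

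$$M(\pi)\preceq\sum_l\alpha_l^2\,\mathbb Ez_lz_l^\top,\qquad \mathbb E|z_l|^2\le C,\qquad\sum_l\alpha_l\le C\sqrt N .$$

Let $U_l$ be further independent variables, uniform on $[0,\sqrt{12}]$ and thus of variance one. Put

$$Z_J:=\sum_{l\le J}\alpha_l(z_l+U_l\,\mathbb Ez_l).$$

This vector is log-concave. It lies in $\mathcal K$ because $\mathcal K$ is a convex cone. Its covariance is $\sum_{l\le J}\alpha_l^2\,\mathbb Ez_lz_l^\top$, and Minkowski's inequality gives $\mathbb E|Z_J|^2\le CN$. Apply (D.1) and let $J\to\infty$.

*(ii).* Under $\pi^\circ$, the variables $|v|$ and $w=v/|v|$ are independent, and $\mathbb E|v|^2=m$. Hence $mM(\pi^\circ)=\mathbb Evv^\top\succeq\operatorname{Cov}(v)$. Since $\mathsf N(v)=p^{2/m}$, the first inequality of (F1) proves the claim.

*(iii).* Expectations and norms in this step are taken under $\pi^\circ$. After rescaling, the law of $v$ under $\pi$ has relative density

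$$f=\exp(b^\top v-\psi(b)),\qquad \psi(b):=\log\mathbb E\exp(b^\top v),\qquad |b|^2\le\beta.$$

By (F4), $\nabla^2\psi\preceq I$, so $\psi-\frac12|\cdot|^2$ is concave and vanishes at zero. Let $q=2+\beta$ and $q'=q/(q-1)$. Concavity gives

$$\log\|f\|_{L^{q'}}=\frac{\psi(q'b)-q'\psi(b)}{q'}\le\frac{(q'-1)|b|^2}{2}\le\frac12 .$$

For $x\in\mathbb R^m$, independence of $|v|$ and $w$, together with (F3), gives

$$\|x^\top w\|_{L^{2q}}=\frac{\|x^\top v\|_{L^{2q}}}{\|\,|v|\,\|_{L^{2q}}}\le\frac{Cq\,\|x^\top v\|_{L^2}}{\sqrt m}=Cq\,\|x^\top w\|_{L^2}.$$

By Hölder's inequality, $x^\top M(\pi)x=\mathbb E[f(x^\top w)^2]\le Cq^2\,x^\top M(\pi^\circ)x$. ∎

*Proof of Theorem 4.3.* In either case, Theorem 4.2 provides a deterministic matrix $B$, independent of $\tau$, such that $M(\pi_i)\preceq B$ for all $i$ and $\det(B)^{1/m}\le C\Gamma p^{2/m}/m$. Apply Lemma A.1(ii) with $P=I$ and $\sigma\mathcal Q\subset O$. The arithmetic–geometric mean inequality gives

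$$2\tau\sup_{e\in O}\mathbb E_e\mathcal L_e(\widetilde u)\ge\operatorname{tr}\Big(B+\frac{10}{h^2\tau}I\Big)^{-1}\ge m\det\Big(B+\frac{10}{h^2\tau}I\Big)^{-1/m}.$$

Letting $\tau\to\infty$ proves (4.1).

Rescaling the assets leaves $p$ unchanged, so for the last claim we may assume $\Sigma_{ii}=1$. Then $\det\Sigma\le1$, and $\|u\|_\Sigma^2\ge\vartheta(\mathbf 1^\top u)^2$ on $\mathbb R_+^m$. Hence

$$p=\sqrt{\det\Sigma}\ \frac{\operatorname{vol}\{u\ge0:\|u\|_\Sigma\le1\}}{\operatorname{vol}B^m}\le\frac{\vartheta^{-m/2}}{m!\operatorname{vol}B^m}.$$

Using $m!\ge(m/3)^m$ and $(\operatorname{vol}B^m)^{2/m}\ge4/m$, we obtain $p^{2/m}\le9/(4\vartheta m)$. ∎

*Proof of Proposition 4.4.*

*(i).* We have $\Sigma^{-1}=(1-\vartheta)^{-1}(I-\vartheta\Lambda^{-1}\mathbf 1\mathbf 1^\top)$, so equality holds in Theorem 3.2(iii).

*(ii).* For any policy, $\operatorname{tr}M(\pi)^{-1}=\operatorname{tr}(\Sigma^{-1}Q^{-1})$ with $Q=\mathbb E[uu^\top/\|u\|_\Sigma^2]$. Split the assets into $N$ nonempty blocks of size at most $2m/N$. Choose a block uniformly, and give its assets independent standard exponential weights and all other assets weight zero. This policy is an $N$-mixture.

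On a block of size $j$, the vector $u/\|u\|_1$ is uniform on the simplex. Its second moment matrix is $(I+\mathbf 1\mathbf 1^\top)/(j(j+1))$, and $j(j+1)\le6m^2/N^2$. Since $\|u\|_\Sigma\le\|u\|_1$, it follows that $Q\succeq NI/(6m^2)$. Finally, $\operatorname{tr}\Sigma^{-1}\le m/(1-\vartheta)$.

*(iii).* Under $\pi^\circ$ we have $Q=\mathbb E[uu^\top]/m$. By exchangeability, $\mathbb Eu=a\mathbf 1$ for some $a>0$, and $Q$ has a single eigenvalue $s$ on $\mathbf 1^\perp$. Jensen's inequality gives $a^2m\Lambda=\|\mathbb Eu\|_\Sigma^2\le m$. By (F5),

$$m(m-1)s\le\sum_i\operatorname{Var}(u_i)\le ma^2\le m/\Lambda.$$

Therefore $\operatorname{tr}(\Sigma^{-1}Q^{-1})\ge(m-1)/((1-\vartheta)s)\ge(m-1)^2\Lambda/(1-\vartheta)$. ∎

## Appendix E. Proofs of results in Section 5

*Proof of Theorem 5.1.*

*Upper bound.* Deploying zero loses $\kappa/2\le\bar\kappa/2$. For $L=\infty$, Theorems 3.1 and 3.2 give the bound $m^2/(2\tau)$. Now let $L<\infty$.

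Following Kiefer and Wolfowitz (1960), let $M$ maximize the determinant over $\mathcal M_L$. Differentiating $\log\det$ from $M$ toward $w(u)w(u)^\top$ gives $w(u)^\top M^{-1}w(u)\le m$. Thus the norm $\varphi(u):=|M^{-1/2}\sigma^\top u|$ satisfies

$$\varphi(u)\le\sqrt m\,\|u\|_\Sigma,\qquad u\in\mathcal C_L. \tag{E.1}$$

Take $\widetilde\rho$ from Lemma A.1(i), deploy $\widetilde u=\widehat\mu(\sigma\widetilde\rho)$, and put $\delta=\widetilde u-\widehat\mu$.

Label the two portfolios $\widetilde u,\widehat\mu$ as $u,u'$ so that $\mathbf 1^\top u\ge\mathbf 1^\top u'$. Let $t=(L+1)/2\ge1$ and $z=u'+t(u-u')$. Then

$$\|z\|_1\le t\,\mathbf 1^\top u+(t-1)\mathbf 1^\top u'\le L\,\mathbf 1^\top u\le L\,\mathbf 1^\top z,$$

so $z\in\mathcal C_L$. By (E.1),

$$t\varphi(\delta)\le\varphi(z)+\varphi(u')\le\sqrt m\,\big(2\|u'\|_\Sigma+t\|\delta\|_\Sigma\big).$$

Since $\|u'\|_\Sigma\le\sqrt\kappa+\|\delta\|_\Sigma$, we get $\varphi(\delta)\le\sqrt m\,(3\|\delta\|_\Sigma+4\sqrt\kappa/L)$.

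Put $\zeta=|M^{1/2}(\widetilde\rho-\rho)|$, so that $\mathbb E\zeta^2=m/\tau$. By (2.3),

$$\mathcal L_e(\widetilde u)\le\zeta\varphi(\delta)-\tfrac12\|\delta\|_\Sigma^2\le\tfrac92m\zeta^2+\frac{4\sqrt{m\kappa}}{L}\,\zeta .$$

Taking expectations gives the bound $\frac92m^2/\tau+4(m/L)\sqrt{\bar\kappa/\tau}$.

*Lower bound: the term $m^2/\tau$.* Take $\sigma=I$ and $\mathcal Q=[0,2h]^m$ with $4h^2m=\bar\kappa$. On this cube $|\rho|^2\le\bar\kappa$ and $\widehat\mu=\rho$. Use (A.1) with $P=I$, together with $\operatorname{tr}\bar M=1$ and the inequality $\operatorname{tr}B^{-1}\ge m^2/\operatorname{tr}B$. For every $L$, this gives

$$\mathfrak R_L\ge\frac{m^2}{2(\tau+40m^2/\bar\kappa)}\ge\frac1{82}\min\Big\{\bar\kappa,\frac{m^2}{\tau}\Big\}. \tag{E.2}$$

*Lower bound: the leverage term.* Let $L<\infty$. We construct a market with many low-variance spreads, each involving so many assets that limited leverage cannot isolate it.

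*Step 1: the market.* There is a subspace $V\subset\mathbf 1^\perp$ of dimension $d\ge m/4$ on which $\sqrt m|v|\le K\|v\|_1$. For $m\ge4$, intersect the subspace of (F6) with $\mathbf 1^\perp$. For $m=2,3$, take $V=\mathbf 1^\perp$.

Let $\Pi$ be the orthogonal projection onto $V$, and put $\Pi^\perp=I-\Pi$ and $\bar{\mathbf 1}=\mathbf 1/\sqrt m$. For $u\in\mathcal C_L$,

$$\|\Pi u\|_1\le\|u\|_1+\sqrt m\,|\Pi^\perp u|\le L\sqrt m\,\bar{\mathbf 1}^\top u+\sqrt m\,|\Pi^\perp u|\le2L\sqrt m\,|\Pi^\perp u|,$$

because $\bar{\mathbf 1}$ is a unit vector in $V^\perp$. Hence

$$|\Pi u|\le2KL\,|\Pi^\perp u|,\qquad u\in\mathcal C_L. \tag{E.3}$$

Let $D=V\cap[-m^{-1/2},m^{-1/2}]^m$. By (F7), the mean of $h_D$ over the unit sphere of $V$ is at least $2m^{-1/2}\sqrt{d/18}>1/5$. For an orthonormal basis $b_1,\dots,b_d$ of $V$ and $\omega$ uniform on $\{-1,1\}^d$, put $z_\omega=d^{-1/2}\sum_j\omega_jb_j$. A uniformly random basis makes $z_\omega$ uniform on the sphere, so we may fix a basis with

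$$\mathbb E\,h_D(z_\omega)\ge1/5. \tag{E.4}$$

Define

$$x=\frac{m}{L\sqrt{\bar\kappa\tau}},\qquad\eta=\frac{\min\{1,x\}}{200K^2},\qquad s=\sqrt{\bar\kappa/2},$$

$$\sigma=\Pi^\perp+\eta\Pi,\qquad e_\omega=s(\bar{\mathbf 1}+\eta z_\omega).$$

Then $\rho_\omega=s(\bar{\mathbf 1}+z_\omega)$, so $|\rho_\omega|^2=\bar\kappa$.

*Step 2: the data say little about $\omega$.* We flip one sign at a time under a total information budget, as in Assouad's method and in Shamir (2013). Fix an $L$-learner. Let $\mathbb P_\omega$ be the law of $\mathcal D=(\mathcal D_n,\widetilde u)$, and let $\omega^j$ be $\omega$ with its $j$th sign reversed. By (A.2),

$$\operatorname{KL}(\mathbb P_\omega\Vert\mathbb P_{\omega^j})=\frac{2s^2\eta^2}{d}\sum_i\Delta_i\,\mathbb E_\omega\frac{(b_j^\top A_i)^2}{\|A_i\|_\Sigma^2}.$$

Since $\|u\|_\Sigma\ge|\Pi^\perp u|$, inequality (E.3) bounds the sum of these divergences over $j$ by $4K^2L^2\eta^2\bar\kappa\tau/d$.

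Fix the signs other than $\omega_j$, and let $f_\pm$ be the two densities of $\mathcal D$. Conditionally on these signs, the posterior mean of $\omega_j$ has second moment

$$\frac12\int\frac{(f_+-f_-)^2}{f_++f_-}\le\int\big(\sqrt{f_+}-\sqrt{f_-}\big)^2,$$

which is at most the relative entropy in either direction. Jensen's inequality therefore gives

$$\mathbb E\big[\mathbb E[\omega_j\mid\mathcal D]^2\big]\le\mathbb E\operatorname{KL}(\mathbb P_\omega\Vert\mathbb P_{\omega^j}).$$

Summing over $j$, we find that $\bar z:=\mathbb E[z_\omega\mid\mathcal D]$ satisfies

$$\mathbb E|\bar z|\le\frac{2KL\eta\sqrt{\bar\kappa\tau}}{d}\le\frac{8K\eta}{x}\le\frac1{25K}. \tag{E.5}$$

*Step 3: comparison with the optimum.* For $v\in D$, the portfolio $s(\bar{\mathbf 1}+v)$ is long-only and $|v|\le1$. Hence

$$G_{e_\omega}(s(\bar{\mathbf 1}+v))\ge s^2\big(\tfrac12+\eta z_\omega^\top v-\tfrac12\eta^2\big).$$

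Maximizing over $v$ and using (E.4),

$$\mathbb E\,G_{e_\omega}(\widehat\mu(e_\omega))\ge s^2\big(\tfrac12+\tfrac15\eta-\tfrac12\eta^2\big). \tag{E.6}$$

The deployed portfolio lies in $\mathcal C_1$. With $y=|\Pi^\perp\widetilde u|$, inequality (E.3) gives $|\Pi\widetilde u|\le2Ky$. Therefore

$$\mathbb E[G_{e_\omega}(\widetilde u)\mid\mathcal D]\le sy(1+2K\eta|\bar z|)-\tfrac12y^2\le\tfrac12s^2(1+2K\eta|\bar z|)^2 .$$

Subtract the mean of this bound from (E.6). Using $|\bar z|\le1$ and (E.5),

$$\mathbb E\mathcal L_{e_\omega}(\widetilde u)\ge s^2\eta\Big(\frac15-\frac2{25}-\Big(2K^2+\frac12\Big)\eta\Big)\ge\frac{s^2\eta}{10}.$$

It follows that

$$\mathfrak R_L\ge\frac1{4000K^2}\min\Big\{\bar\kappa,\ \frac mL\sqrt{\frac{\bar\kappa}{\tau}}\Big\}. \tag{E.7}$$

Finally, $\min\{\bar\kappa,a+b\}\le\min\{\bar\kappa,a\}+\min\{\bar\kappa,b\}$ for $a,b\ge0$. Thus (E.2) and (E.7) give the lower bound, and both use only markets with $|\rho|^2\le\bar\kappa$. ∎
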